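\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{\textbf{Reproducing Every Vector Autoregression with Core Components: A Cube Root Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A core component is a linear combination of $m$ explanatory series and $c$ of their lags, which enters the forecast of $q$ responses together with $k$ of its own lags. We ask how many components are needed to reproduce exactly every regression on $c+k$ lags. Without lags the answer is $\min(q,m)$. For fixed $c,k\geq1$ we prove that $(cq+km)/(c+k)+O(\min(q,m)^{1/3})$ components suffice, and that the first term is necessary whenever $1/2\le q/m\le2$. For autoregressions of $n$ series the answer is $n+\Theta(n^{1/3})$ if one of the two lag orders equals one. For all other positive lag orders the excess over $n$ is at least a power of $n$. The autoregressions that show this have reduced rank, and for them jointly optimal core components fail to exist over a range of model sizes that grows with $n$.
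\end{abstract}

\noindent{\it Keywords:} Core components; Dynamic canonical correlation; Matrix polynomials; Minimal bases; Reduced rank autoregression.

\section{Introduction}

Dimension reduction methods for forecasting provide a sequence of models, from a single component up to the unrestricted multivariate regression. The length of this sequence is a basic feature of a method, since it tells us how many components must be allowed if no regression is to be excluded. For independent data, with $q$ responses and $m$ regressors, the length is $\min(q,m)$, the number of canonical variables; see \citet{anderson}.

Similar answers hold for the classical time series methods. Suppose that $n$ series are predicted from their own past. \citet{velu} use lags to build the components, but not in their loadings. \citet{reinsel} uses lags in the loadings only. In both cases the restriction is on the rank of one matrix, and $n$ components always suffice. The same number suffices for the filters of unlimited length of \citet{brillinger}.

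\citet{psy} allowed finitely many lags on both sides, and \citet{py} extended this idea to the core components. These use $c$ lags of the explanatory series $\mathbf z_t$ to build each component and $k$ lags of the component to forecast. With $s$ components and lag operator $L$, the forecast is
\begin{equation}
\widehat{\mathbf y}_{t+h|t}=\sum_{i=1}^s\boldsymbol\gamma_i(L)\boldsymbol\beta_i(L)'\mathbf z_t,\qquad \deg\boldsymbol\gamma_i\le k,\quad\deg\boldsymbol\beta_i\le c. \label{forecast}
\end{equation}
They compare the number of parameters in (\ref{forecast}) with that of a multivariate regression, and they define up to $\min(q,m)$ dynamic canonical variables. They do not ask how large $s$ must be for (\ref{forecast}) to include every regression on $c+k$ lags.

This is a question about factoring matrix polynomials. Factorizations into square matrices of given degrees correspond to certain invariant subspaces and need not exist; see \citet{glr}. \citet{dd} describe the generic matrix polynomials of given rank and degree, and \citet{das} use their factorizations for low rank approximation. There the inner dimension is the rank, whereas here the two degrees are prescribed and the inner dimension is unknown. The closest problem with a known answer is the symmetric one. Every positive semidefinite $n\times n$ matrix polynomial is a sum of $n+1$ squares; see \citet{bpsv} and \citet{hs}. One might expect $n+1$ for core components too. The best upper bounds that we know of are about $2n$. They follow by splitting the filter in two, or from the general inequality of \citet{bt} between maximal and typical ranks.

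We make two contributions. First, we show that the weighted mean $(cq+km)/(c+k)$ is enough, up to a remainder of cube root order, and that this mean is necessary when the two dimensions are within a factor of two. For autoregressions this replaces $2n$ by $n+O(n^{1/3})$. Second, we show that the analogy with sums of squares fails. The excess over $n$ grows at least as a power of $n$, and its order is exactly $n^{1/3}$ when $\min(c,k)=1$.

Section 2 states the problem. Sections 3 and 4 give the upper and the lower bounds. Section 5 draws consequences for particular methods, Section 6 works out a small example, and Section 7 concludes. The proofs are collected in the Appendix.

\section{The Core Rank of a Regression}

Fix $c,k\geq1$ and put $d=c+k$. A regression of $\mathbf y_{t+h}\in\R^q$ on $\mathbf z_t,\dots,\mathbf z_{t-d}\in\R^m$ gives a forecast $H(L)\mathbf z_t$, where $H(z)=\sum_{l=0}^dH_lz^l$ is a real $q\times m$ matrix polynomial. The filter in (\ref{forecast}) equals $H$ when
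\begin{equation}
H(z)=\Gamma(z)B(z),\qquad\deg\Gamma\le k,\quad\deg B\le c, \label{fact}
\end{equation}
where $\Gamma$ is $q\times s$, with columns $\boldsymbol\gamma_i$, and $B$ is $s\times m$, with rows $\boldsymbol\beta_i'$. We call the smallest $s$ for which (\ref{fact}) has a real solution the \emph{core rank} $\rho(H)$, and we study
\[
s^*(q,m)=\max\{\rho(H):H\text{ is }q\times m,\ \deg H\le d\}.
\]
The word rank alone means rank over the rational functions, so that $\rho(H)\geq\rank H$. Transposition exchanges $(q,k)$ with $(m,c)$ and preserves both the core rank and the number $cq+km$.

Components with their own lag orders $c_i\le c$ and $k_i\le k$ are covered by (\ref{fact}). Hence our lower bounds apply to every way of fitting (\ref{forecast}), sequential or joint, with or without a penalty. The upper bounds refer to components chosen jointly.

\section{A Sufficient Number of Core Components}

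Consider $r$ unrelated systems that have the same regression. Their joint filter is the block diagonal matrix $I_r\otimes H$. Without lags they need $r$ times as many components as one system. With lags they can save by sharing components, and the next theorem limits the saving.

\begin{theorem}\label{copies}
There is an absolute constant $K$ such that every $q\times m$ filter $H$ of degree at most $d$ satisfies:

(a) $\rho(I_d\otimes H)\le cq+km$;

(b) $\rho(H)\le r^{-1}\rho(I_r\otimes H)+Kr^2(rmc)^{1/3}$ for every integer $r\geq2$.
\end{theorem}
The proof is in Appendix A.2. Taking $r=d$, and transposing if $q<m$, we obtain the upper bound.

\begin{theorem}\label{upper}
For all $q$ and $m$,
\[
s^*(q,m)\le\frac{cq+km}{c+k}+Kd^3\min(q,m)^{1/3}.
\]
\end{theorem}

\section{A Necessary Number of Core Components}

The first term in Theorem \ref{upper} is needed when the dimensions are comparable.

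\begin{theorem}\label{mean}
If $1/2\le q/m\le2$, then $s^*(q,m)\geq(cq+km)/(c+k)$.
\end{theorem}
The proof is in Appendix A.3. The next theorem shows that the remainder cannot be dropped.

\begin{theorem}\label{excess}
Let $\alpha=1/(2\min(c,k)+1)$. There is $\varepsilon=\varepsilon(c,k)>0$ such that, for every large $n$, some $n\times n$ filter $H$ of degree at most $d$ has
\[
\rank H<n\qquad\text{and}\qquad\rho(H)\geq n+\varepsilon n^{\alpha}.
\]
In particular, if $\min(c,k)=1$, then
\[
s^*(n,n)=n+\Theta(n^{1/3}).
\]
\end{theorem}
The proof is in Appendix A.4. When $\min(c,k)=1$, the filter is a direct sum of about $b$ blocks, each of order about $b^2$, and on average each block costs a fixed fraction of an extra component. These filters also show that the exponent in Theorem \ref{copies}(b) is optimal.

\section{Consequences for Particular Methods}

\subsection{Dynamic canonical correlation and redundancy analysis}

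Both methods produce forecasts of the form (\ref{forecast}). They minimize, respectively, the determinant and the trace of the error covariance matrix. By Theorems \ref{mean} and \ref{excess}, $\min(q,m)$ dynamic canonical variables need not exhaust the linear dependence on $c+k$ lags. For instance, with $q=20$ and $m=29$, the dimensions of the application in \citet{py}, and $c=k=1$, some regressions need at least $25$.

\subsection{Reduced rank autoregressions}

Let $\mathbf y_{t+1}=H(L)\mathbf y_t+\mathbf e_{t+1}$ be a stable autoregression whose innovations have covariance matrix $\Omega>0$, and take $\mathbf z_t=\mathbf y_t$ and $h=1$. Any square filter becomes stable after multiplication by a small nonzero constant, which does not change its core rank.

\begin{theorem}\label{exist}
For every large $n$ there is a stable autoregression of $n$ series with the following property. For each $s$ with $n+1\le s<n+\varepsilon n^\alpha$, the infimum of the expected squared error over all forecasts (\ref{forecast}) is $\operatorname{tr}\Omega$, and it is not attained. The same holds for the determinant loss, with infimum $\det\Omega$.
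\end{theorem}
The proof is in Appendix A.5. Thus the coefficients diverge along every minimizing sequence, and adding any fixed number of components to $n$ does not prevent this. A similar difficulty for tensors is studied by \citet{dsl}.

\section{A Small Example}

Take $c=k=1$. Let $Q_j$ be the $(j+1)\times j$ matrix with $z^2$ on the diagonal and $-1$ just below it. Its polynomial left null vectors are the multiples of $(1,z^2,\dots,z^{2j})$. Put $Q=Q_1\oplus Q_3$ and $H=Q\oplus Q'$. This filter is $10\times10$ and has rank $8$.

Suppose that $H=\Gamma B$. Let $\Gamma_1$ be the first six rows of $\Gamma$ and $B_2$ the last six columns of $B$. By Cramer's rule, $j$ dependent rows of degree one satisfy a relation of degree at most $j-1$. A relation among the rows of $\Gamma_1$ is a left null vector of $Q$. If its degree is at most five, it involves only the first two rows. These would then satisfy a relation of degree at most one, which is impossible. So $\rank\Gamma_1=6$, and likewise $\rank B_2=6$. As $\Gamma_1B_2=0$, these ten series need at least twelve components.

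Two copies of the system need at most twenty, because
\[
\begin{pmatrix}H&0\\0&H\end{pmatrix}
=\begin{pmatrix}zI&-H_0\\I&H_1+zH_2\end{pmatrix}
\begin{pmatrix}H_1+zH_2&H_0\\-I&zI\end{pmatrix}.
\]

\section{Conclusions}

With lags on both sides and comparable dimensions, the number of components that covers all regressions is, to first order, a mean of the two dimensions weighted by the lag orders. For autoregressions with $\min(c,k)=1$ the second term has order $n^{1/3}$. These results concern exact reproduction; by the proof of Theorem \ref{exist}, $n+1$ components approximate any square filter if their coefficients may grow without bound.

We have not optimized the constants, and two questions remain open. When $c,k\geq2$, the exponent of the excess is only located between $1/(2\min(c,k)+1)$ and $1/3$. When $q/m$ lies outside $[1/2,2]$, Theorem \ref{upper} holds but we have not determined the first order term.

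\appendix
\section{Appendix}

Let $P_j$ be the space of polynomials of degree less than $j$, and put $x_+=\max(x,0)$.

\subsection{Minimal bases}

We use these facts from \citet{forney}. Every subspace of $\R(z)^q$ has a minimal basis. This is a polynomial basis $\ell_1,\dots,\ell_u$ which is independent at every complex $z$ and has independent leading coefficients. Each polynomial vector in the subspace is $\sum p_j\ell_j$ with polynomial $p_j$, and its degree is $\max_j(\deg p_j+\deg\ell_j)$. Minimal bases of a subspace and of its annihilator have the same sum of degrees.

\begin{lemma}\label{syl}
Let $\eta,j\geq1$, and let $\Lambda$ be a $b\times q$ matrix of degree at most $\eta$ which maps $P_j^q$ bijectively onto $P_{\eta+j}^b$. Then its rows are a minimal basis with all degrees equal to $\eta$. Its right null space has a minimal basis of $q-b$ vectors of degree $j$.
\end{lemma}
\pf The range contains the constants, so $\Lambda$ has a polynomial right inverse. It contains $z^{\eta+j-1}\R^b$, so the coefficient of $z^\eta$ has rank $b$. The $q-b$ degrees of a minimal basis of the null space are at least $j$, by injectivity, and their sum is $b\eta=j(q-b)$.\epf

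\subsection{Proof of Theorem \ref{copies}}

Part (a) is a matrix factorization in the spirit of \citet{eisenbud}. A generic matrix polynomial with more columns than rows has all its Sylvester matrices of full rank \citep[Theorem 5.1]{vdd}. So there is a $k\times d$ matrix $V$ of degree $c$ which maps $P_k^d$ bijectively onto $P_d^k$, and hence $P_{k+1}^d$ onto $P_{d+1}^k$. By Lemma \ref{syl}, its null space has a $d\times c$ minimal basis $U$ with column degrees $k$.

For $0\le l\le d$ choose $Y_l$ of degree at most $k$ with $VY_l=z^lI_k$. Then $V(z^lI_d-Y_lV)=0$, so that $z^lI_d=UX_l+Y_lV$ with $\deg X_l\le c$. Therefore
\[
I_d\otimes H=(U\otimes I_q)\Big(\sum_lX_l\otimes H_l\Big)+\Big(\sum_lY_l\otimes H_l\Big)(V\otimes I_m),
\]
which uses $cq+km$ components. This proves (a).

For (b), a \emph{relation} is a finite dimensional space $M$ with a subspace $\mathcal R\subset M\times M$. Its \emph{defect} is $\delta(M)=\dim M-\dim\mathcal R$. A subspace $N\subset M$ carries the relation $\mathcal R\cap(N\times N)$. A \emph{morphism} is a linear map that sends related pairs to related pairs, and $\Hom$ denotes the space of morphisms. We apply Kronecker's canonical form \citep[Chapter XII]{gantmacher} to the two projections $\mathcal R\to M$. It shows that every real or complex relation is a direct sum of the graph of an operator, the reversed graph of a nilpotent operator, and blocks of two kinds:
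\begin{align*}
\sS_a&:\ \text{the space }P_a,\text{ with pairs }(p,zp),\ p\in P_{a-1};\\
\sT_a&:\ \text{the space of sequences of length }a,\text{ with pairs }(v^-,v^+).
\end{align*}
Here $v$ has length $a+1$, and $v^-$ and $v^+$ are obtained by deleting its last and its first term. For $a\geq1$ the defects are $1$ and $-1$.

The first lemma extends the correspondence between divisors and invariant subspaces in \citet{glr}.

\begin{lemma}\label{rel}
For each $H$ there are a relation $M$ and a linear surjection $C:M\to\R^{mc}$ such that
\[
\rho(H)=m+\min\{\delta(N):N\subset M,\ C|_N\text{ is bijective}\}.
\]
For $I_r\otimes H$ one may take the direct sums $M^r$ and $C^r$.
\end{lemma}
\pf By (\ref{fact}), $\rho(H)$ is the least rank of a block matrix $X=(X_{ij})$, $0\le i\le k$, $0\le j\le c$, with $\sum_{i+j=l}X_{ij}=H_l$. Fix one such matrix $X^0$. The others are $X_{ij}=X^0_{ij}+Y_{i-1,j}-Y_{i,j-1}$, where $Y_{ij}$ is arbitrary for $0\le i<k$, $0\le j<c$, and zero otherwise. Thus, for $v\in(\R^m)^{c+1}$,
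\[
Xv=X^0v+(0,Yv^-)-(Yv^+,0).
\]
Let $M=(\R^m)^c\oplus(\R^q)^k$, let $C$ be the first projection, and put
\begin{equation}
\mathcal R=\{((v^-,w),(v^+,\tilde w)):X^0v+(0,w)-(\tilde w,0)=0\}. \label{R}
\end{equation}
The admissible subspaces $N$ are the graphs of the matrices $Y$, and $\mathcal R\cap(N\times N)$ is isomorphic to $\ker X$. Hence $\delta(N)=\rank X-m$. The construction respects direct sums.\epf

Fix $r\geq2$. In dimension counts all spaces are complexified. Call a relation $F$ a \emph{fraction} of a relation $G$ if, for every integer $w\geq0$, the algebraic cone
\[
\{x\in F:\dim\Hom(F,G)x\le w\}
\]
has dimension at most $w/r$. If $F_i$ is a fraction of $G_i$ for each $i$, then $\bigoplus F_i$ is a fraction of $\bigoplus G_i$, because the images of $(x_i)$ include $\bigoplus\Hom(F_i,G_i)x_i$. The next lemma is a transversality count of the kind used by \citet{kleiman}.

\begin{lemma}\label{count}
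Let $C$ be a linear map defined on a relation $M$, and let $\iota:G\to M^r$ be a morphism with $C^r\iota$ injective. If $F$ is a fraction of $G$, there is a real morphism $\phi:F\to M$ with $C\phi$ injective.
\end{lemma}
\pf Let $\dim\Hom(F,G)x=w$. The map $C^r\iota$ embeds this space in $(C\Hom(F,M)x)^r$, so the equation $C\phi x=0$ imposes at least $w/r$ linear conditions on $\phi$. The lines spanned by such $x\neq0$ form a set of dimension at most $w/r-1$. Hence the morphisms for which $C\phi$ is not injective lie in a proper algebraic subset of $\Hom(F,M)$. Such a set cannot contain all real points.\epf

Call a relation \emph{basic} if it is the graph or the reversed graph of an operator, or if it is $\sS_a^{rb}$ or $\sT_a^{rb}$ with $b\geq2$.

\begin{lemma}\label{basic}
Every basic relation $G$ has a fraction $F$ with $\dim F=\lfloor\dim G/r\rfloor$ and $\delta(F)\le\delta(G)/r+1$.
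\end{lemma}
\pf \emph{Graphs.} Reversal preserves morphisms and defects, so let $G$ be a graph. Write $G=\bigoplus_iG_i$, where $G_i=\R[z]/(\psi_i)$, $\psi_{i+1}\mid\psi_i$, and the operator is multiplication by $z$. Every nonincreasing, finitely supported sequence $w_i\geq0$ satisfies
\begin{equation}
\sum_{r\mid i}w_i\le\frac1r\sum_iw_i\le w_1+\sum_{r\mid i}w_i. \label{inter}
\end{equation}
Hence $l=\lfloor\dim G/r\rfloor-\sum_{r\mid i}\dim G_i$ lies between $0$ and $\dim G_1$. Put $F=P_l\oplus\bigoplus_{r\mid i}G_i$, with $P_l\subset G_1$. Its defect is at most one.

For $x\in F$, let $Z$ be the space of images of $x$ under the operators on $G$ that commute with $z$. Then $x\in Z\subset\Hom(F,G)x$. The form of $Z$ is known \citep{fhl}, and we recall it. Invariance under $z$ and the coordinate projections gives $Z=\bigoplus\chi_iG_i$ with $\chi_i\mid\psi_i$, so there are finitely many possible $Z$. Invariance under the surjections $G_i\to G_{i+1}$ shows that $u_i=\deg\chi_i$ is nonincreasing. Invariance under the injections $G_{i+1}\to G_i$ shows that $s_i=\dim G_i-u_i$ is nonincreasing.

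It remains to see that $\dim(F\cap Z)=(l-u_1)_++\sum_{r\mid i}s_i$ is at most $\dim Z/r$. If $l\le u_1$, use the left side of (\ref{inter}). Otherwise the dimension is $\dim F-u_1-\sum_{r\mid i}u_i$, and the right side of (\ref{inter}) bounds it by $(\dim G-\sum u_i)/r=\dim Z/r$.

\emph{Equal blocks.} This count is related to the one for spaces of binary forms in \citet{iarrobino}. Let $G=E^{rb}$, where $E$ is $\sS_a$ or $\sT_a$ and has defect $\sigma=\pm1$. Put $t=b+\sigma$, and write $a=h_1+\dots+h_t$ with nonnegative integers that differ by at most one. Take $F=\bigoplus_j\sS_{a-h_j}$ or $F=\bigoplus_j\sT_{a+h_j}$, respectively. Then $\dim F=ba$ and $\delta(F)\le\sigma t=\sigma b+1$.

A \emph{path of length $h$} is a sequence of $h+1$ vectors in which consecutive pairs are related. These paths form a space of dimension $(l-h)_+$ in $\sS_l$, $l+h$ in $\sT_l$, and $l$ in a graph or reversed graph of dimension $l$. An element $x\in F$ amounts to $t$ paths in $E$, of lengths $h_1,\dots,h_t$: their terms are the multiples $z^ix_j$, or the windows of $x_j$. Each term is the image of $x$ under a morphism $F\to E$. Let $W$ be the span of the terms and $e=\dim W$. Then $\dim\Hom(F,G)x\geq rbe$, so it suffices to show that the $x$ with a given $e$ form a set of dimension at most $be$. This is clear for $e=a$.

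Let $e<a$. If $E=\sS_a$, then $W$ has no long nonzero paths, so it consists of $\sS$ blocks. If $E=\sT_a$, the paths in $W$ satisfy a nontrivial recurrence. Their dimension is then bounded in $h$, so $W$ has no $\sT$ blocks. Thus $W$ has blocks $\sS_{l_1},\dots,\sS_{l_\tau}$ and graph parts of total dimension $l_0$, where $l_0=0$ if $\sigma=1$. Fix all these dimensions.

A block $\sS_l$ is spanned by a path of length $l-1$ in $E$, which up to a scalar has at most $a-\sigma l$ parameters. A graph of dimension $l$ inside $\sT_a$ is determined by its characteristic polynomial. Indeed, by the Cayley--Hamilton theorem it lies in the solution space of the corresponding recurrence, which also has dimension $l$. Similarly, a reversed nilpotent graph is determined by its dimension. So $W$ depends on at most $\tau a-\sigma e$ parameters.

Since the terms of $x$ span $W$, each $l_i$ exceeds some $h_j$, and is therefore at least as large as all of them. Given $W$, the element $x$ then lies in a space of dimension $\sum_j(e-\tau h_j)=te-\tau a$. The total is at most $(t-\sigma)e=be$.\epf

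The \emph{distance} between two relations on the same space is the metric $\dim(\mathcal R_1+\mathcal R_2)-\dim(\mathcal R_1\cap\mathcal R_2)$. The cube root enters in the next lemma.

\begin{lemma}\label{group}
Every relation on a space of dimension $n$ is within distance $(2r+1)g$ of a direct sum of at most $g+2$ basic relations, where $g\le K_0n^{1/3}$ and $K_0$ is absolute.
\end{lemma}
\pf Call a set of blocks $\sS_{a_1},\dots,\sS_{a_j}$ a \emph{group} if $l=\sum(a_i-a)\le a$, where $a=\min a_i$. Choose pairwise coprime polynomials $\psi_i$ of degrees $a_i-a$. A polynomial in $P_l$ divisible by all of them is zero, so
\[
\bigoplus_iP_{a_i}=\Big(\bigoplus_i\psi_iP_a\Big)\oplus\{(p,\dots,p):p\in P_l\}.
\]
Hence the group is within distance one of $\sS_a^j\oplus\sS_l$. A single block is at distance one from a graph. Replace $\sS_l$, and fewer than $2r$ copies of $\sS_a$, by graphs, so that the remaining multiplicity is divisible by $2r$. The total distance is at most $2r+1$.

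Groups of $\sT$ blocks are handled by duality. The dual of $\mathcal R$ consists of the pairs of functionals $(\lambda,\tilde\lambda)$ with $\lambda(\tilde x)=\tilde\lambda(x)$ for all $(x,\tilde x)\in\mathcal R$. This operation preserves direct sums, distances and graphs, and it exchanges $\sS_a$ with $\sT_a$. All the graphs together form one basic relation, and the reversed graph is another.

We now count the groups of one kind. Consider the sizes in $[A,2A)$, where $A$ is a power of two. Go through them in increasing order, keep equal sizes together, and make each group as large as possible. There are at most $A$ groups. If the $i$th has $j_i$ blocks and least size $m_i$, maximality gives $(j_i+j_{i+1})(m_{i+1}-m_i)>A$. Also $\sum j_i\le n/A$ and $\sum(m_{i+1}-m_i)\le A$. By the Cauchy--Schwarz inequality there are at most $1+\sqrt{2n/A}$ groups. Finally, the sum of $\min(A,1+\sqrt{2n/A})$ over the powers of two $A\le n$ is $O(n^{1/3})$.\epf

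We can now prove (b). By Lemma \ref{rel} there is $G\subset M^r$ of dimension $rmc$, on which $C^r$ is bijective, with $\delta(G)=\rho(I_r\otimes H)-rm$. Lemma \ref{group} changes its relation, by a distance $\Delta\le(2r+1)g$, into a sum $\tilde G$ of basic relations. Enlarge the relation of $M$ by the coordinates of the new pairs, so that the inclusion of $\tilde G$ in $M^r$ is a morphism. This adds at most $r\Delta$ dimensions.

By Lemma \ref{basic}, $\tilde G$ has a fraction $F$ with
\[
\dim F\geq mc-(g+2),\qquad\delta(F)\le(\delta(G)+\Delta)/r+g+2.
\]
Take $\phi$ from Lemma \ref{count}; then $\delta(\phi F)\le\delta(F)$. Extend $\phi F$ to a subspace $N$ on which $C$ is bijective. This raises the defect by at most $g+2$, and returning to the original relation raises it by at most $r\Delta$. Lemma \ref{rel} gives
\[
\rho(H)\le r^{-1}\rho(I_r\otimes H)+\Delta/r+2(g+2)+r\Delta,
\]
with $g\le K_0(rmc)^{1/3}$.\epf

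\subsection{Proof of Theorem \ref{mean}}

A \emph{cell of type $(b,\eta)$} is a matrix $\Lambda$ that satisfies the hypothesis of Lemma \ref{syl} with $j=d$. It has $b$ rows and $b(\eta+d)/d$ columns. Its \emph{filter} is a matrix whose columns are a minimal basis of its right null space. This filter has degree $d$ and has $b$ more rows than columns. Its polynomial left null vectors are the vectors $p\Lambda$, of degree $\eta+\deg p$.

For rows $p_1,\dots,p_t$ with $\deg p_j\le e_j$, consider the map
\begin{equation}
w\longmapsto(p_j\Lambda w)_{j\le t}\in\bigoplus_jP_{\eta+e_j+k}, \label{Phi}
\end{equation}
defined on the polynomial vectors $w$ of degree less than $k$. Its \emph{corank} is the codimension of its range.

Take cells $\Lambda_i$ of types $(b_i,\eta_i)$, $1\le i\le I$, with $\eta_{i+1}=\eta_i+D$ and $D\geq d$. Put $a_i=\eta_i+d$. Let $Q$ be the direct sum of their filters, of size $q\times m$, and let $Q=\Gamma B$ as in (\ref{fact}). Choose a minimal basis $\ell_1,\dots,\ell_u$ of the left null space of $\Gamma$. These vectors annihilate $Q$, so their degrees are at least $\eta_1$.

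Say that $\ell_j$ has \emph{level} $i$ if $\deg\ell_j=\eta_i+e_j$ with $0\le e_j<D$. It then vanishes on the later cells, and its part in cell $i$ is $p_j\Lambda_i$ with $\deg p_j\le e_j$. Let $t_i$ be the number of vectors of level $i$, and define $\Sigma_0=0$ and
\begin{equation}
\theta_i=\sum_{\text{level }i}(c-e_j)_+,\qquad
\Sigma_i=\Sigma_{i-1}+\frac{kb_ia_i}d-\sum_{\text{level }i}(a_i+e_j-c). \label{Sigma}
\end{equation}

\begin{lemma}\label{account}
The number $\Sigma_{i-1}$ is at least the corank of (\ref{Phi}) for $\Lambda_i$ and the vectors of level $i$. Moreover,
\begin{equation}
\rank\Gamma\geq\frac{cq+km}d+\sum_{i=1}^I\frac1{a_i}\Big(\frac{D\Sigma_{i-1}}{\eta_i}-\theta_i\Big). \label{acc}
\end{equation}
\end{lemma}
\pf A minimal basis of the column space of $\Gamma$ has $q-u$ vectors, with degrees at most $k$ that add up to $\sum\deg\ell_j$. So the map
\[
P_k^q\longrightarrow\bigoplus_jP_{\deg\ell_j+k},\qquad w\longmapsto(\ell_jw)_j,
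\]
has a kernel of dimension $k(q-u)-\sum\deg\ell_j$, and is therefore onto. In its matrix, cell $i$ supplies $kb_ia_i/d$ columns, and a vector of level $i$ supplies $a_i+e_j-c$ rows.

The rows of levels at most $i$ are independent and vanish on later cells. Their number is thus at most the number of columns of the earlier cells plus the rank of their part in cell $i$. Only level $i$ contributes to that part, which is the map (\ref{Phi}). This proves the first claim.

By (\ref{Sigma}), $t_i\le kb_i/d+(\theta_i+\Sigma_{i-1}-\Sigma_i)/a_i$. A vector of degree at least $\eta_I+D$ supplies at least $a_I$ rows, so there are at most $\Sigma_I/a_I$ such vectors. Adding these bounds,
\[
u\le\frac kd(q-m)+\sum_{i=1}^I\frac{\theta_i}{a_i}-\sum_{i=2}^I\frac{D\Sigma_{i-1}}{a_{i-1}a_i}.
\]
Since $a_{i-1}\le\eta_i$, $\Sigma_{i-1}\geq0$ and $\rank\Gamma=q-u$, we get (\ref{acc}).\epf

For $q=m$ the identity filter proves the theorem. By transposition we may now assume $m<q\le2m$. Write $m=\mu(q-m)+b_2$ with $0\le b_2<q-m$, so that $\mu\geq1$, and put $b_1=q-m-b_2$. Take $D=d$ and the cells
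\[
\Lambda=(I_b,z^dI_b,z^{2d}I_b,\dots,z^\eta I_b)
\]
of types $(b_1,d\mu)$ and $(b_2,d\mu+d)$, omitting the second if $b_2=0$. Then $Q$ is $q\times m$.

If $e_j<c$, the polynomial $p_j\Lambda w$ in (\ref{Phi}) has no exponents congruent to $k+e_j,\dots,d-1$ modulo $d$. This removes $(c-e_j)\eta/d$ coordinates. Hence $\Sigma_{i-1}\geq\theta_i\eta_i/d$, and (\ref{acc}) shows that every factorization satisfies
\begin{equation}
s\geq\rank\Gamma\geq(cq+km)/d. \label{plain}
\end{equation}
This proves the theorem.\epf

\subsection{Proof of Theorem \ref{excess}}

We first build cells for which (\ref{Phi}) has a large corank whatever the rows $p_j$ are. Tensor symmetries are a known source of rank deficiencies that disappear on taking copies; see \citet{dm}. Put $D=16cd$.

\begin{lemma}\label{cell}
Let $\eta\geq8dD^{k+1}b^k$ be a multiple of $8d$. There is a cell of type $(b,\eta)$ such that, whenever all $e_j<D$, the corank of (\ref{Phi}) is at least
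\[
\max\Big\{\frac\eta{8cd}\sum_j(c-e_j)_+,\ \frac{\min(t,b)^{k+1}}{(k+1)!}\Big\}.
\]
\end{lemma}
\pf Let $\langle v,w\rangle$ be the coefficient of $z^{\eta+d-2}$ in the product $vw$. Call rows $v_1,v_2,\dots\in\R[z]^b$ \emph{free} if the functionals $\langle z^iv_j,\cdot\rangle$, $0\le i<d$, are independent on $P_\eta^b$. For rows with all their exponents in $[d,\eta)$, this just means that the $z^iv_j$ are independent over $\R$.

\emph{Step 1: a free family.} Let $g_1,g_2,\dots$ list the products of the $b$ unit rows with the monomials $z^{2d\nu}$, $1\le\nu\le\eta/(8d)$. There are at least $(bD)^{k+1}$ of them.

Let $A=P_D^b$. Define a linear map $\xi$ on $A^{\otimes k}$ by sending a basis to the monomials $z^{\eta/2+2D\nu}$, $0\le\nu<(bD)^k$. The map $\Xi(p\otimes T)=\xi(T)p$ is injective on $P_{2D}^b\otimes A^{\otimes k}$. Let $x_1,x_2,\dots$ be the images under $\Xi$ of a basis of the symmetric tensors in $A^{\otimes(k+1)}$. Their exponents lie in $[\eta/2,\eta)$.

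We claim that all the $g_j$, together with the rows $x_j-z^{c-1}g_j$, are free. Suppose that
\[
\sum_j\psi_j(x_j-z^{c-1}g_j)+\sum_j\tilde\psi_jg_j=0,\qquad\psi_j,\tilde\psi_j\in P_d,
\]
where $\psi_j=0$ if there is no $x_j$. The exponents below $\eta/2$ give $\tilde\psi_j=z^{c-1}\psi_j$, and so $\deg\psi_j\le k$. The other exponents give $\sum\psi_jx_j=0$.

Regard the elements of $A^{\otimes(k+1)}$ as tensor valued polynomials in $z_0,\dots,z_k$. The last equation reads $\sum_{i=0}^kz_0^i\Theta_i=0$, where $\Theta_i$ is the symmetric tensor whose coordinates are the coefficients of $z^i$ in the $\psi_j$. By symmetry, $\sum_iz_l^i\Theta_i=0$ for $l=0,\dots,k$. The Vandermonde determinant is nonzero, so all the $\Theta_i$ vanish. This proves the claim.

\emph{Step 2: completion.} Put $m_0=b\eta/d$. If a free family has fewer than $m_0$ members, its functionals span a subspace $U$ of codimension at least $d$. For each nonzero complex $\psi\in P_d$, the map $v\mapsto\langle\psi v,\cdot\rangle$ sends $P_{\eta+d-1}^b$ onto the dual of $P_\eta^b$, being the adjoint of multiplication by $\psi$. Thus the $v$ that it sends into $U$ have codimension at least $d$. Up to a scalar, $\psi$ has only $d-1$ parameters, so some real $v$ can be added to the family. We continue until there are $m_0$ free rows, which form a matrix $V$.

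\emph{Step 3: the cell.} Let the columns of $\Lambda$ be a basis of
\[
W=\{w\in P_{\eta+1}^b:\langle yV,w\rangle=0\text{ for all rows }y\in P_{d-1}^{m_0}\}.
\]
Its dimension is $b(\eta+1)-(d-1)m_0=b(\eta+d)/d$. To show that $\Lambda$ is a cell, it suffices to prove that $\sum_{i<d}z^iW=P_{\eta+d}^b$. Let a functional $\lambda$ vanish on this sum. For each $i<d$ there is $y_i\in P_{d-1}^{m_0}$ with $\lambda(z^iw)=\langle y_iV,w\rangle$ on $P_{\eta+1}^b$. Then $\langle(zy_i-y_{i+1})V,\cdot\rangle$ vanishes on $P_\eta^b$, and freeness gives $y_{i+1}=zy_i$. As $y_{d-1}=z^{d-1}y_0$ has degree less than $d-1$, all the $y_i$ vanish, and $\lambda=0$.

\emph{Step 4: the corank.} Since $(c-1)+(k-1)=d-2$, we have $\langle x,\Lambda w\rangle=0$ whenever $\deg w<k$ and $x=yV$ with $\deg y<c$.

If $e_j<c$, this applies to $x=z^{2d\nu}p_j$. So each such $j$ gives $\eta/(8d)$ coordinates that vanish on the range of (\ref{Phi}), which proves the first bound.

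It also applies to every $x_j=(x_j-z^{c-1}g_j)+z^{c-1}g_j$. Dropping some of the $p_j$ cannot raise the corank, so assume $t\le b$. Suppose first that the $p_j$ are independent over $\R$. A symmetric tensor of order $k+1$ over their span can be written uniquely as $\sum p_j\otimes T_j$. The functional $(f_j)\mapsto\sum\langle\xi(T_j),f_j\rangle$ vanishes on the range of (\ref{Phi}), and it determines the tensor. Hence the corank is at least $\binom{t+k}{k+1}\geq t^{k+1}/(k+1)!$. Independent tuples are dense and rank cannot increase in a limit, so the bound holds for all tuples.\epf

By transposition assume $k\le c$. Below, $\varepsilon_1$, $\varepsilon_2$ and the implied constants are positive and depend only on $c$ and $k$. For $b\geq2$ take $I=b^k$ cells from Lemma \ref{cell}, with
\[
b_i=b,\qquad\eta_i=8dD^{k+1}b^k+(i-1)D.
\]
All the $\eta_i$ and $a_i$ are of order $b^k$. The filter $Q$ has $q_0=O(b^{2k+1})$ rows and $q_0-\beta$ columns, where $\beta=bI$.

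Consider any factorization $Q=\Gamma B$. Lemmas \ref{account} and \ref{cell} give $\theta_i\le D\Sigma_{i-1}/(2\eta_i)$. If $t_i\geq kb/(4d)$, they also give $\Sigma_{i-1}\geq\varepsilon_1b^{k+1}$. Otherwise, (\ref{Sigma}) and $a_i+e_j-c\le2a_i$ give $\Sigma_i\geq kba_i/(2d)\geq\varepsilon_1b^{k+1}$. Therefore
\[
\sum_{i=1}^I\Sigma_{i-1}\geq\frac{I-1}2\,\varepsilon_1b^{k+1},
\]
and (\ref{acc}) yields
\begin{equation}
\rank\Gamma\geq q_0-\frac{k\beta}d+\sum_{i=1}^I\frac{D\Sigma_{i-1}}{2a_i\eta_i}\geq q_0-\frac{k\beta}d+\varepsilon_2b. \label{tall}
\end{equation}

Given a large $n$, choose the largest $b$ with $q_0+\beta\le n$. Then $b$ is at least a constant times $n^{1/(2k+1)}$. Put $j=n-q_0-\beta$ and
\[
H=Q\oplus(z^dI_\beta,\,-I_\beta)\oplus I_j.
\]
This filter is $n\times n$ and has rank $n-\beta$. Suppose that $H=\Gamma B$ with $s$ components. Let $\Gamma_1$ be the first $q_0$ rows of $\Gamma$, and $B_2$ the last $2\beta+j$ columns of $B$. Then $\Gamma_1$ satisfies (\ref{tall}).

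A right null vector of $B_2$ is annihilated by the last two blocks of $H$, so its last $j$ entries vanish. The transpose of the middle block is the filter of the cell $(I_\beta,z^dI_\beta)$. Applying (\ref{plain}) to it, with $c$ and $k$ exchanged, we get $\rank B_2\geq2\beta+j-c\beta/d$. Finally $\Gamma_1B_2=0$, so
\[
s\geq\rank\Gamma_1+\rank B_2\geq q_0+\beta+j+\varepsilon_2b=n+\varepsilon_2b.
\]
The last assertion of the theorem follows from Theorem \ref{upper}.\epf

\subsection{Proof of Theorem \ref{exist}}

We first show that the $n\times n$ filters of core rank at most $n+1$ are dense. Let $H_d$ be invertible. Then (\ref{R}) contains no pair $(0,x)$ with $x\neq0$: if $v^-=0$ and $w=0$, the last block equation is $H_dv_c=0$. By Theorem \ref{copies}(a) and Lemma \ref{rel}, there is $G\subset M^d$ of dimension $dnc$, on which $C^d$ is bijective, with $\delta(G)\le0$. The first projection of its relation is injective, and hence bijective, so $G$ is a graph. Lemmas \ref{basic}, \ref{count} and \ref{rel}, with $r=d$, give $\rho(H)\le n+1$.

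Now take $H$ from Theorem \ref{excess}, scaled to be stable. The error covariance matrix of (\ref{forecast}) is
\[
\Omega+\operatorname{Var}\{(H-\Gamma B)(L)\mathbf y_t\}.
\]
For $s\geq n+1$ the second term can be made arbitrarily small. It vanishes only if $\Gamma B=H$, because $\Omega>0$ makes the covariance matrix of $(\mathbf y_t,\dots,\mathbf y_{t-d})$ nonsingular. This equality is impossible for $s<\rho(H)$. Adding a nonzero positive semidefinite matrix to $\Omega$ raises both its trace and its determinant.\epf

\end{document}
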